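\documentclass[preprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A staircase of detectability limits for spectral clustering with overlapping communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noguchi and Kawamoto predicted the detectability limit of spectral clustering on an overlapping stochastic block model, using the replica method and an effective medium approximation. Here, we determine this limit rigorously in the microcanonical model with $N$ nodes, when the largest degree $\Delta=N^{o(1)}$ diverges at an arbitrary rate. The prediction is exact above an explicit degree threshold. Below it, rare neighborhoods push the bulk edge outward, and the limit passes through infinitely many transitions, at the scales $\Delta\asymp(\log N)^{1/r}$ with integer $r$. We compute the limit on every plateau and inside every transition window, and we obtain the accuracy in the detectable phase. We also show that a simple pruning of the graph restores the predicted limit at all of these degrees.
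\end{abstract}

\maketitle

\section{Introduction}

Spectral clustering divides a network into communities according to the signs of a leading eigenvector. For a graph with $N$ nodes, $m$ edges, adjacency matrix $A$, and degree vector $d$, a standard choice of matrix is the modularity matrix
\begin{equation}
M=A-\frac{dd^\top}{2m}.
\end{equation}
The method relies on an informative eigenvalue being isolated from the bulk of the spectrum. The point at which the two meet is its detectability limit.

Noguchi and Kawamoto \cite{NK} asked how an overlap between two communities moves this limit. They derived equations for the isolated eigenvalue and the bulk edge by the replica method with the effective medium approximation (EMA). Their derivation is heuristic. The error of the EMA is expected there to vanish at large degree.

Several rigorous studies treat neighboring problems. The transition of an isolated eigenvalue is known for spiked matrices with a block variance profile \cite{MKK} and for block models of large degree with independent edges \cite{LL}. Bowen \cite{Bowen} located the outliers of a block model in which all nodes have the same fixed degree. In the overlapping model, however, two different degrees occur. For irregular graphs of bounded degree, Dogon and Maor \cite{DM} observed that the second eigenvalue of the random walk stays far below the limiting edge at accessible sizes, and proposed the scarcity of homogeneous subtrees as the reason. The same picture underlies Lifshitz tails on the Bethe lattice \cite{BST,BS}. Closest in method are the results on Erd\H{o}s--R\'enyi graphs \cite{ADK,TY}, where hubs create extreme eigenvalues through a single transition at degree of order $\log N$. When degrees are prescribed, there are no such hubs.

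In this paper, we find the exact bulk edge and detectability limit of the microcanonical overlapping model for diverging degrees $\Delta=N^{o(1)}$. A ball of radius $r$ consisting only of nodes of degree $\Delta$ has probability $\exp[-\Theta(\Delta^r)]$, so such balls appear once $\log N$ is of order $\Delta^r$. From some radius on, each new layer raises the edge by an amount of order $\sqrt\Delta$. This proves the prediction of Ref.~\cite{NK} in a sharply delimited range of degrees and corrects it at leading order outside that range. We also find that a dense overlap creates an additional leading eigenvector, which the ansatz of Ref.~\cite{NK} excludes.

Section~\ref{sec:model} defines the model. Section~\ref{sec:analysis} states the main theorems, and Sec.~\ref{sec:accuracy} describes their consequences for clustering. Section~\ref{sec:summary} summarizes the results and their scope. The proofs are in the appendices.

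\section{Overlapping stochastic block model}
\label{sec:model}

\subsection{Microcanonical model}

The nodes form two community blocks $V_1,V_3$ and an overlapping block $V_2$, of sizes $N_1=N_3$ and $N_2=\alpha N_1$. Each node of $V_k$ has $c_k$ half-edges, with $c_1=c_3$. The half-edges are matched uniformly at random \cite{Peixoto}, subject to exactly $e_{kl}$ half-edges of $V_k$ having their partner in $V_l$, where
\begin{equation}
(e_{kl})=e_{11}\begin{pmatrix}1&\alpha&\epsilon\\ \alpha&\sigma\alpha^2&\alpha\\ \epsilon&\alpha&1\end{pmatrix}.
\end{equation}
Thus $\alpha$ and $\sigma$ are the size and the density of the overlap, and $c_1(2+\sigma\alpha)=c_2(1+\alpha+\epsilon)$. Multiple edges are kept, and a loop contributes $2$ to $A$. Simple graphs are discussed in Appendix~\ref{app:relation}. We write
\[
\Delta=\max(c_1,c_2),\qquad H=A/\sqrt\Delta,\qquad \pi_{kl}=e_{kl}/(c_kN_k).
\]
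Let $P$ be the orthogonal projection onto the vectors that are constant on blocks. Put $P^\perp=I-P$, and let $H^\perp$ be the restriction of $P^\perp HP^\perp$ to the range of $P^\perp$.

\subsection{Scaling regime and accuracy}

The parameters may depend on $N$. Throughout, we assume that
\[
\Delta\to\infty,\qquad \Delta=N^{o(1)},
\]
and that $\alpha$ and $\sigma$ converge to limits, denoted by the same letters, with $0<\alpha<\infty$, $0\le\sigma<\infty$, and $\sigma\ne1$. If $\sigma=0$, we require $e_{22}=0$. In the excluded case $\sigma=1$, the two degrees are asymptotically equal near the transition. Except in Proposition~\ref{prop:fixed}, we work at the scale of the transition,
\begin{equation}
\theta_N=\frac{c_1(1-\epsilon)}{(1+\alpha+\epsilon)\sqrt\Delta}\longrightarrow\theta\in[0,\infty),
\label{eq:theta}
\end{equation}
so that $\epsilon\to1$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(N^{-\delta})$ for some $\delta>0$. For random quantities, $Z_N\to z$ means that $|Z_N-z|\le\eta$ w.h.p.\ for each fixed $\eta>0$.

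The planted vector $s$ equals $1,0,-1$ on $V_1,V_2,V_3$, respectively, and $u=s/\|s\|$. The \emph{overlap} of a unit vector $v$ with the planted vector is $(u^\top v)^2$. As in Ref.~\cite{NK}, the detectable phase is characterized by a nonvanishing correlation of this kind. The \emph{accuracy} of $v$ is the fraction of nodes in $V_1\cup V_3$ whose sign agrees with that of $s$, maximized over $\pm v$.

\section{Spectral analysis}
\label{sec:analysis}

\subsection{Bulk edge}

We call $V_1\cup V_3$ class 1 and $V_2$ class 2. A node of class $k$ has on average $(S_{kl}+o(1))\Delta$ neighbors of class $l$, where
\begin{equation}
S=\frac{1}{2+\alpha\max(1,\sigma)}\begin{pmatrix}2&\alpha\\2&\sigma\alpha\end{pmatrix}.
\end{equation}
The class of degree $\Delta$ is $h=1$ if $\sigma<1$ and $h=2$ if $\sigma>1$. The other class is denoted by $\bar h$. Row $h$ of $S$ sums to one. Consider the quadratic vector equation \cite{AEK}
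\begin{equation}
1/g_k=\lambda-(Sg)_k\qquad(k=1,2).
\label{eq:qve}
\end{equation}
Let $E_0$ be the infimum of the $\lambda>0$ for which it has a positive solution. For $\lambda>E_0$, let $g=g(\lambda)$ be the smallest positive solution, and extend it to $E_0$ by continuity. The large-degree form of the prediction of Ref.~\cite{NK} is that the bulk edge is $E_0\sqrt\Delta$ and that the detectability limit is $\theta=1/g_1(E_0)$ (Appendix~\ref{app:relation}).

To describe the true edge, put $f(x)=1/(\lambda-x)$ for $x<\lambda$ and $f(x)=\infty$ for $x\ge\lambda$. Define
\begin{equation}
y_0=g_h,\qquad y_r=f(y_{r-1}),\qquad E_r=\inf\{\lambda>E_0:\ y_r<\infty\}.
\label{eq:Er}
\end{equation}
The value $E_r$ is the edge produced by a ball of radius $r$ of class $h$ in typical surroundings.

Between these values we need partially homogeneous balls. For $b\ge0$, let $\xi(b)$ be the largest $\xi\in[S_{hh},1]$ such that
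\[
\mathrm{KL}(\xi):=\xi\log\frac{\xi}{S_{hh}}+(1-\xi)\log\frac{1-\xi}{1-S_{hh}}\le b.
\]
Define functions of $b\in[0,\infty)$, depending on $\lambda$, by
\begin{equation}
F_1(b)=\xi(b)g_h+(1-\xi(b))g_{\bar h},\qquad
F_{r+1}=\text{least concave majorant of }f\circ F_r .
\end{equation}
The function $F_r$ is finite for $\lambda>E_{r-1}$, and we set
\begin{equation}
E_{r,b}=\inf\{\lambda>E_{r-1}:\ F_r(b)<\lambda\}.
\end{equation}
Appendix~\ref{app:eq} shows that $E_{r,0}=E_{r-1}$, that $E_{r,b}=E_r$ for $b\ge\bar b:=\log(1/S_{hh})$, and that $E_r<2$ with $E_r\uparrow2$.

We assume that one of the following cases holds, which can always be arranged by passing to a subsequence, and define
\begin{equation}
E=\begin{cases}
E_r&\text{if }\Delta^r\ll\log N\ll\Delta^{r+1}\quad(r\ge0),\\
E_{r,b}&\text{if }(\log N)/\Delta^r\to b\in(0,\infty)\quad(r\ge1),\\
2&\text{if }\Delta^r\ll\log N\text{ for every }r.
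\end{cases}
\label{eq:E}
\end{equation}

\begin{theorem}\label{thm:edge}
We have $\|H^\perp\|\to E$. For each $\lambda<E$ there is $\delta>0$ such that, w.h.p., at least $N^\delta$ eigenvalues of $M$ exceed $\lambda\sqrt\Delta$.
\end{theorem}

\subsection{Isolated eigenvalue and the detectability limit}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M/\sqrt\Delta$, with orthonormal eigenvectors $v_1,v_2,\dots$. Put $j_0=1$ if $\sigma<1$ and $j_0=2$ if $\sigma>1$. Let $w$ be the unit vector proportional to $\mathbf 1_{V_2}-(N_2/N)\mathbf 1$. It separates the overlapping block from the rest and is orthogonal to $u$.

\begin{theorem}\label{thm:main}
The detectability limit is
\begin{equation}
\theta_c=1/g_1(E),
\end{equation}
in the following sense.

\emph{(i)} For every fixed $j>j_0$, $\lambda_j\to E$. If $\sigma>1$, then $\lambda_1$ is of order $\sqrt\Delta$ w.h.p., and $(w^\top v_1)^2\to1$.

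\emph{(ii)} If $\theta<\theta_c$, then $\lambda_{j_0}\to E$, and $(u^\top v_j)^2\to0$ for every fixed $j$.

\emph{(iii)} If $\theta>\theta_c$, then $\lambda_{j_0}$ converges to the solution $\lambda_\theta$ of $\theta g_1(\lambda)=1$, which is
\begin{equation}
\lambda_\theta=\theta+\frac{S_{11}}{\theta}+\frac{2S_{12}}{\theta+\sqrt{\theta^2-4(\sigma-1)S_{12}}}.
\label{eq:outlier}
\end{equation}
With $g=g(\lambda_\theta)$ and $q=(I-\operatorname{diag}(g^2)S)^{-1}(1,0)^\top$,
\begin{equation}
(u^\top v_{j_0})^2\to\frac{2}{2q_1+\alpha q_2},\qquad
\operatorname{Accuracy}(v_{j_0})\to\Phi\Big(\frac1{\sqrt{q_1-1}}\Big),
\label{eq:acc}
\end{equation}
where $\Phi$ is the standard normal distribution function.
\end{theorem}

\section{Accuracy of spectral clustering across degree regimes}
\label{sec:accuracy}

\subsection{Detectability phase diagram}

Let $r_*=\min\{r:E_r>E_0\}$ and $b_*=\max\{b\ge0:E_{r_*,b}=E_0\}$. Since $g_1$ is strictly decreasing, Theorem~\ref{thm:main} shows that the predicted limit $1/g_1(E_0)$ is correct if and only if
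\begin{equation}
\lim_{N\to\infty}\frac{\log N}{\Delta^{r_*}}\le b_*.
\end{equation}
The sequence $E_r$ is strictly increasing from $r_*$ on, so there are infinitely many distinct plateaus at smaller degrees. In particular, the limits of large size and large degree do not commute. If $N\to\infty$ is taken first, a diagonal argument places us in the last case of Eq.~(\ref{eq:E}), and the error of the EMA persists as $\Delta\to\infty$.

Table~\ref{tab} gives an example with $\sigma=0$ and $\alpha=2$, for which $g(E_0)=(\sqrt{3/2},\sqrt{2/3})$ and $r_*=3$. The nature of the transition also changes. If $E=E_0$, then $q_1\to\infty$ as $\theta\downarrow\theta_c$, and the overlap with $u$ vanishes continuously. If $E>E_0$, it jumps from zero to a positive value.

\begin{table}[t]
\caption{Plateaus for $\sigma=0$ and $\alpha=2$, evaluated from Eqs.~(\ref{eq:qve}), (\ref{eq:Er}), and (\ref{eq:acc}). The first row is the replica prediction.}
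\label{tab}
\begin{ruledtabular}
\begin{tabular}{lccc}
Regime&$E$&$\theta_c$&Accuracy as $\theta\downarrow\theta_c$\\ \hline
$\log N\ll\Delta^3$&$(3/2)^{3/2}\approx1.837$&$\sqrt{2/3}\approx0.816$&$1/2$\\
$\Delta^3\ll\log N\ll\Delta^4$&$2\cos(\pi/8)\approx1.848$&$\cos(\pi/8)\approx0.924$&$\approx0.71$\\
$\Delta^4\ll\log N\ll\Delta^5$&$\approx1.872$&$\approx1.02$&$\approx0.79$\\
$\Delta=(\log N)^{o(1)}$&$2$&$(3+\sqrt5)/4\approx1.309$&$\approx0.91$
\end{tabular}
\end{ruledtabular}
\end{table}

\subsection{Effects of the size and the density of the overlap}

Put $\vartheta=\lim\sqrt{c_1}(1-\epsilon)/(2+\alpha)$ and $p=\alpha/(2+\alpha)$. In units of $\sqrt{c_1}$, the isolated eigenvalue (\ref{eq:outlier}) of $M$ has the large-$\vartheta$ expansion
\[
\vartheta+\vartheta^{-1}+(\sigma-1)p^2\vartheta^{-3}+O(\vartheta^{-5}).
\]
The size of the overlap enters the leading term, whereas its density enters only the third. This explains the weak dependence on $\sigma$ noticed in Ref.~\cite{NK}.

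The density has another effect. Reference~\cite{NK} assumes that the leading eigenvector has mean zero on $V_2$. By Theorem~\ref{thm:main}(i), this fails near the transition when $\sigma>1$, and one must use the second eigenvector. The first one becomes informative only at a much stronger signal.

\begin{proposition}\label{prop:fixed}
Instead of Eq.~(\ref{eq:theta}), let $\epsilon$ converge to a limit in $(0,1)$. If the limits satisfy
\begin{equation}
(1-\epsilon)(2+2\epsilon+4\alpha+\sigma\alpha^2)>\alpha(2+\alpha)[\sigma(1+\epsilon)-2],
\label{eq:cross}
\end{equation}
the accuracy of $v_1$ tends to $1$. Under the reverse strict inequality, it tends to $1/2$.
\end{proposition}

\subsection{Effects of pruning}

Removing high-degree nodes is a classical remedy for sparse spectra \cite{FO}. Here the relevant statistic is the degrees of a node's neighbors. Let $n_i$ be the number of half-edges at $i$ that lead to nodes of degree $c_2$. Remove $i$ if $n_i$ differs by more than $\Delta^{2/3}$ from its average over the nodes with the same degree as $i$. Let $\widetilde M$ be $M$ with the removed rows and columns set to zero. This procedure uses only the observed graph.

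\begin{theorem}\label{thm:prune}
In every case of Eq.~(\ref{eq:E}), the conclusions of Theorem~\ref{thm:main}(iii) hold for $\widetilde M$ whenever $\theta>1/g_1(E_0)$.
\end{theorem}

\section{Summary}
\label{sec:summary}

We determined the bulk edge, the isolated eigenvalue, and the detectability limit of the microcanonical overlapping model for diverging degrees $\Delta=N^{o(1)}$, together with the accuracy in the detectable phase. The effective medium gives the correct isolated eigenvalue whenever that eigenvalue exists. It misses the rare neighborhoods that can determine the edge, and these produce a staircase of detectability limits. Pruning removes their effect.

Our theorems are asymptotic in the degree, so they do not conflict with the experiments of Ref.~\cite{NK} at $c_1=10$. We have not treated the canonical model or the critical point $\theta=\theta_c$. Below $\theta_c$, we proved that the overlap with the planted vector vanishes, which does not by itself determine the signs of a strongly localized eigenvector.

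\begin{thebibliography}{99}
\bibitem{NK} C. Noguchi and T. Kawamoto, Fragility of spectral clustering for networks with an overlapping structure, arXiv:2003.02463.
\bibitem{MKK} P. Mergny, J. Ko, and F. Krzakala, Spectral phase transition and optimal PCA in block-structured spiked models, arXiv:2403.03695.
\bibitem{LL} S. M. Lee and J. O. Lee, Phase transition in the generalized stochastic block model, arXiv:2206.09566.
\bibitem{Bowen} L. Bowen, Strong convergence of the degree regular block model by the polynomial method, arXiv:2612.17118.
\bibitem{DM} A. Dogon and G. Maor, Strong convergence for zig-zag products and typical spectra of irregular graphs, arXiv:2611.09732.
\bibitem{BST} G. Biroli, G. Semerjian, and M. Tarzia, Anderson model on Bethe lattices: density of states, localization properties and isolated eigenvalue, arXiv:1005.0342.
\bibitem{BS} V. Bapst and G. Semerjian, Lifshitz tails on the Bethe lattice: a combinatorial approach, arXiv:1104.5637.
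\bibitem{ADK} J. Alt, R. Ducatez, and A. Knowles, Extremal eigenvalues of critical Erd\H{o}s--R\'enyi graphs, Ann. Probab. \textbf{49}, 1347 (2021).
\bibitem{TY} K. Tikhomirov and P. Youssef, Outliers in spectrum of sparse Wigner matrices, arXiv:1904.07985.
\bibitem{Peixoto} T. P. Peixoto, Nonparametric Bayesian inference of the microcanonical stochastic block model, Phys. Rev. E \textbf{95}, 012317 (2017).
\bibitem{AEK} O. Ajanki, L. Erd\H{o}s, and T. Kr\"uger, Quadratic vector equations on complex upper half-plane, Mem. Amer. Math. Soc. \textbf{261} (2019).
\bibitem{FO} U. Feige and E. Ofek, Spectral techniques applied to sparse random graphs, Random Struct. Algorithms \textbf{27}, 251 (2005).
\bibitem{BBK} F. Benaych-Georges, C. Bordenave, and A. Knowles, Spectral radii of sparse random matrices, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{56}, 2141 (2020).
\bibitem{Bordenave} C. Bordenave, A new proof of Friedman's second eigenvalue theorem and its extension to random lifts, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{53}, 1393 (2020).
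\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).
\bibitem{KS} H. Kesten and B. P. Stigum, Additional limit theorems for indecomposable multidimensional Galton--Watson processes, Ann. Math. Statist. \textbf{37}, 1463 (1966).
\bibitem{McKay} B. D. McKay, Asymptotics for symmetric 0-1 matrices with prescribed row sums, Ars Combin. \textbf{19A}, 15 (1985); Asymptotics for 0-1 matrices with prescribed line sums, in \emph{Enumeration and Design} (Academic Press, 1984), p.~225.
\end{thebibliography}

\appendix

\section{Properties of the edge equations}
\label{app:eq}

In the appendices, $C$ denotes constants independent of $N$. A quantity indexed by classes, such as $g_k$, is also indexed by the blocks, nodes, and half-edges of that class. Let $\varrho(\lambda)$ be the spectral radius of $\operatorname{diag}(g^2)S$. Define the iterates $g^{(0)}=0$ and $g^{(t+1)}_k=f((Sg^{(t)})_k)$.

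\begin{lemma}\label{lem:g}
\emph{(a)} For $\lambda>E_0$, we have $g^{(t)}\uparrow g$, $g_h>g_{\bar h}$, and $\varrho(\lambda)<1$. Each $g_k$ is continuous and strictly decreasing, and tends to zero at infinity. The limit $g(E_0)$ is finite, and $\varrho(E_0)=1$.

\emph{(b)} For $0<\lambda<E_0$, we have $(Sg^{(t)})_k\ge\lambda$ for some $t$ and $k$.

\emph{(c)} We have $0<E_0\le E_1\le\dots<2$ and $E_r\to2$. If $E_r>E_0$, then $E_{r+1}>E_r$.
\end{lemma}

\begin{proof}
The iterates increase. As long as $Sg^{(t)}<\lambda$ entrywise, they are bounded, since $S_{11},S_{12}>0$. If this holds for all $t$, they converge to a solution, which proves (b). A positive solution at any $\lambda'\le\lambda$ dominates the iterates. Hence, for $\lambda>E_0$, they converge to the smallest solution.

For $E_0<\lambda'<\lambda$, the vector $v=g(\lambda')-g(\lambda)\ge0$ satisfies
\[
v_k=g_k(\lambda)g_k(\lambda')[\lambda-\lambda'+(Sv)_k]>g_k(\lambda)^2(Sv)_k .
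\]
This gives strict monotonicity and $\varrho(\lambda)<1$. Conversely, if a positive solution $\tilde g$ has $\operatorname{diag}(\tilde g^2)S$ of spectral radius below one, then it is the smallest, because $0\le\tilde g-g\le\operatorname{diag}(\tilde g^2)S(\tilde g-g)$. The implicit function theorem now gives continuity. The bound $Sg<\lambda$ makes $g(E_0)$ finite, and $\varrho(E_0)<1$ would allow continuation below $E_0$. Subtracting the two equations (\ref{eq:qve}) gives $1/g_{\bar h}-1/g_h=|\sigma-1|S_{12}g_2>0$. For $\lambda\ge2$, the iterates are at most $2/\lambda$. This proves (a).

We have $E_0\ge2\sqrt{S_{11}}$. At $\lambda=2$, $g\le1$, and $S$ has spectral radius below one because it is irreducible and substochastic with one row sum below one. Hence $E_0<2$. Also $y_r\le1$ at $\lambda=2$, so $E_r<2$ by continuity. For $E_0<\lambda<2$, we have $f(x)>x$ on $[0,\lambda)$, so $y_r$ is eventually infinite. Thus $E_r\to2$. If $E_r>E_0$, continuity forces $y_r\to\infty$ as $\lambda\downarrow E_r$. Then $y_{r+1}=\infty$ slightly above $E_r$.
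\end{proof}

Put $y_{-1}=(Sg)_h$, so that $y_0=f(y_{-1})$ and $y_{-1}\le y_0\le y_1\le\cdots$. For $\lambda>E_{r-1}$, induction shows that $F_r$ is continuous and nondecreasing in $b$, nonincreasing in $\lambda$, and satisfies
\begin{equation}
F_r(0)=y_{r-2},\qquad F_r(b)=y_{r-1}\quad(b\ge\bar b).
\end{equation}
For the value and the continuity at $b=0$, note that a bounded continuous function $\tilde F$ is majorized by $\tilde F(0)+\eta+\beta b$ for any $\eta>0$ and large $\beta$. It follows that $E_{r,0}=E_{r-1}$ and $E_{r,\bar b}=E_r$. Since $F_r(b)-\lambda$ is strictly decreasing in $\lambda$,
\begin{equation}
F_r(b)<\lambda\ \text{ for }\lambda>E_{r,b},\qquad F_r(b)>\lambda\ \text{ for }E_{r-1}<\lambda<E_{r,b}.
\label{eq:sign}
\end{equation}
In particular, $E_{r,b}$ is continuous and nondecreasing in $b$.

\section{Local structure of the graph}
\label{app:local}

Let $\mathcal T$ be the following random labeled tree. A node of block $k$ has $c_k$ children if it is the root and $c_k-1$ otherwise. Each child independently belongs to block $l$ with probability $\pi_{kl}$. A \emph{ball} in the graph is the labeled subgraph induced by the nodes within a fixed distance $R$ of a given node.

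Reveal the matching one pair at a time. All nonzero $e_{kl}$ are of order $\Delta N$. After $n=o(N)$ pairs are revealed, the rest of the matching is uniform given the residual counts. A given free half-edge of $V_k$ is therefore matched into $V_l$ with probability
\begin{equation}
\pi_{kl}\,[1+O((n+1)/N)].
\label{eq:step}
\end{equation}
Its partner is uniform among the other free half-edges of that block. A \emph{collision}, meaning that the partner belongs to a node already seen, has probability $O((n+1)/N)$. Exploring a ball takes $N^{o(1)}$ steps, which gives three facts. They also hold in the setting of Proposition~\ref{prop:fixed}.

(L1) W.h.p., every ball is a tree plus at most one edge. Indeed, two collisions in one exploration have probability $N^{-2+o(1)}$.

(L2) The breadth-first spanning tree of a ball is contained in a tree whose law has density $1+o(1)$ with respect to that of the first $R$ generations of $\mathcal T$. To see this, replace each branch lost to a collision by an independent branch of $\mathcal T$, and multiply the estimates (\ref{eq:step}).

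(L3) Let $\varphi$ be a function of the rooted ball, possibly depending on $N$, with $|\varphi|\le N^{o(1)}$. W.h.p., its average over $V_k$ is within $N^{-1/3}$ of its expectation on $\mathcal T$ rooted in block $k$. Indeed, the balls at two distinct given nodes are within total variation distance $N^{-1+o(1)}$ of two independent trees, and Chebyshev's inequality applies.

The entries of $P^\perp H\mathbf 1_{V_l}$ are centered neighbor counts divided by $\sqrt\Delta$. Applying (L3) to their squares gives
\begin{equation}
\|P^\perp HP\|\le C\quad\text{w.h.p.}
\label{eq:offdiag}
\end{equation}

\section{Derivation of the extreme eigenvalues of balls}
\label{app:balls}

\subsection{Large deviations of the cavity recursion}

Fix a cap $L$ and put $f_L=\min(f,L)$, a continuous nondecreasing function. On $\mathcal T$ cut at a fixed depth, prescribe values $Y$ at the leaves and define
\begin{equation}
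X_i=\frac1\Delta\sum_{j\text{ child of }i}Y_j,\qquad Y_i=f_L(X_i).
\label{eq:rec}
\end{equation}

\begin{lemma}\label{lem:ld}
Let $r\ge1$, $\lambda>E_{r-1}$, $L>y_{r-1}$, and $b\ge0$.

\emph{(a)} Give each leaf $j$ the value $g_j$. If $x>F_r(b)$, then at a node of either class and any fixed positive height,
\[
\Prob(X>x)\le\exp[-(b-o(1))\Delta^r].
\]

\emph{(b)} Give each leaf the value $0$. If $x<F_r(b)$, then at a node of class $h$ and any sufficiently large fixed height,
\[
\Prob(X>x)\ge\exp[-(b+o(1))\Delta^r].
\]
\end{lemma}

\begin{proof}
We use induction on $r$. Given the block of a node, the values of its children are independent, identically distributed, and bounded by $L$.

\emph{Part (a), $r=1$.} By the law of large numbers and induction on the height, $Y$ converges in probability to $g_k$ at a node of class $k$. Let $R_k$ be the $k$th row sum of $S$. For fixed $\beta\ge0$,
\[
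\frac1\Delta\log\Ex e^{\beta\Delta X}\to\Lambda_k(\beta)=R_k\log\sum_l\frac{S_{kl}}{R_k}e^{\beta g_l}.
\]
Row $h$ of $S$ equals row $\bar h$ plus $(0,1-R_{\bar h})$. Concavity of the logarithm gives $\Lambda_h\ge\Lambda_{\bar h}+(1-R_{\bar h})\beta g_2\ge\Lambda_{\bar h}$. Write $x=\xi g_h+(1-\xi)g_{\bar h}$, so that $\xi>\xi(b)$. Then $\sup_{\beta\ge0}[\beta x-\Lambda_h(\beta)]$ equals $\mathrm{KL}(\xi)>b$ if $\xi\le1$, and is infinite otherwise. Chernoff's bound proves the claim.

\emph{Part (a), from $r$ to $r+1$.} Now $\tilde F=f\circ F_r\le y_r<L$. The least concave majorant is the infimum of the affine majorants. We can therefore choose $\beta_0,\beta_1>0$ with
\[
\beta_0+\beta_1b'>\tilde F(b')\quad\text{for all }b'\ge0,\qquad \beta_0+\beta_1b<x.
\]
By the induction hypothesis and continuity of $f_L$, each child satisfies
\[
\Prob(Y>\beta_0+\beta_1b')\le\exp[-(b'-o(1))\Delta^r]
\]
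for every fixed $b'\ge0$. For a leaf this is trivial, since $g_j\le\tilde F(0)$. Divide the bounded range of $(Y-\beta_0)/\beta_1$ into intervals of length $\eta$, sum these bounds, and let $\eta\downarrow0$. This yields
\[
\Ex\exp[\Delta^r(Y-\beta_0)/\beta_1]\le e^{o(\Delta^r)}.
\]
There are at most $\Delta$ children, so $X>x$ implies $\sum_j(Y_j-\beta_0)/\beta_1>b\Delta$. Chernoff's bound gives $\exp[-(b-o(1))\Delta^{r+1}]$.

\emph{Part (b), $r=1$.} With zero leaves, $Y$ converges in probability to $g^{(t)}_k$ at height $t$. Let $n\in\{\Delta-1,\Delta\}$ be the number of children. By Stirling's formula, exactly $\lfloor\xi(b)n\rfloor$ of them have class $h$ with probability at least $e^{-(b+o(1))\Delta}$. Given this, $X$ at height $t+1$ converges in probability to $\xi(b)g_h^{(t)}+(1-\xi(b))g_{\bar h}^{(t)}$. This exceeds $x$ for large $t$.

\emph{Part (b), from $r$ to $r+1$.} In one dimension, the least concave majorant is the supremum over chords. Choose $\zeta\in[0,1]$, $b_1,b_2\ge0$, and $\eta>0$ with
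\[
\zeta b_1+(1-\zeta)b_2=b,\qquad \zeta\tilde F(b_1)+(1-\zeta)\tilde F(b_2)>x+2\eta.
\]
Require all $n$ children to have class $h$, which has probability $e^{-O(\Delta)}$. Require the first $\lfloor\zeta n\rfloor$ of them to have $Y>\tilde F(b_1)-\eta$, and the others to have $Y>\tilde F(b_2)-\eta$. Then $X>x$ for large $\Delta$. By independence and induction, the probability is at least $\exp[-(b+o(1))\Delta^{r+1}]$.
\end{proof}

\subsection{Extreme balls in the graph}

For a subgraph $\mathcal B$, let $H[\mathcal B]$ be its adjacency matrix divided by $\sqrt\Delta$. Its norm is monotone under inclusion. On a tree $\mathcal B$, Gaussian elimination of $\lambda-H[\mathcal B]$ from the leaves has pivots $\lambda-X_i$, where $X_i$ follows Eq.~(\ref{eq:rec}) without the cap, starting from $X=0$ and $Y=1/\lambda$ at the leaves. Thus $\|H[\mathcal B]\|<\lambda$ if and only if all these pivots are positive.

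\begin{lemma}\label{lem:balls}
\emph{(a)} If $\lambda>E$ and $R$ is fixed, then w.h.p.\ all balls $\mathcal B$ of radius $R$ satisfy $\|H[\mathcal B]\|\le\lambda+2/\sqrt\Delta$.

\emph{(b)} If $0<\lambda<E$, then for some $\delta>0$, w.h.p.\ at least $N^\delta$ eigenvalues of $H$ are at least $\lambda$.
\end{lemma}

\begin{proof}
(a) By (L1), it suffices to bound the spanning trees by $\lambda$. A tree of maximum degree at most $\Delta$ has adjacency norm at most $2\sqrt\Delta$, which settles the case $E=2$.

Otherwise, $E=E_{r,b}$ and $(\log N)/\Delta^r\to b$ for some $r\ge1$ and $b\in[0,\infty)$, where the plateaus correspond to $b=0$. By Eq.~(\ref{eq:sign}), there are $b'>b$ and $\eta>0$ with $F_r(b')<\lambda-\eta$. Take $L>\max(y_{r-1},1/\eta)$ and leaf values $g_j$. By (L2) and Lemma~\ref{lem:ld}(a), the probability that some node of some completed tree has $X>\lambda-\eta$ is at most
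\[
CN\Delta^{R}\exp[-(b'-o(1))\Delta^r]=O(N^{-\delta}).
\]
Outside this event, the cap is never active. Since $g_j\ge1/\lambda$, monotonicity shows that all pivots are positive.

(b) We first find a depth $R$, a root block, and $\delta\in(0,1)$ such that the tree cut at depth $R$ satisfies
\begin{equation}
\Prob(\|H[\mathcal T]\|\ge\lambda)\ge N^{-1+\delta}.
\label{eq:witness}
\end{equation}
By monotonicity, this event occurs if the capped recursion with zero leaves, run at any parameter $\lambda'\ge\lambda$, gives $X\ge\lambda$ at the root.

If $\lambda<E_0$, choose $\lambda'\in(\lambda,E_0)$. At $\lambda'$, take the first $t$ given by Lemma~\ref{lem:g}(b), and a cap above the entries of $g^{(t)}$. At a root of the corresponding class $k$ and height $t+1$, $X$ converges in probability to $(Sg^{(t)})_k\ge\lambda'$. This proves Eq.~(\ref{eq:witness}).

If $\lambda\ge E_0$, then after increasing $\lambda$ slightly we have $E_{r-1}<\lambda<E_{r,b}$ for some $r$ and some $0<b\le\lim(\log N)/\Delta^r$. By Eq.~(\ref{eq:sign}), $F_r(b')>\lambda$ for some $b'<b$. Lemma~\ref{lem:ld}(b) gives Eq.~(\ref{eq:witness}).

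Now explore $\lfloor N^{1-\delta/2}\rfloor$ balls in succession, each from an unseen node of the chosen block, revealing all half-edges of the nodes in the ball. A trial succeeds if it has no collision and its tree has norm at least $\lambda$. In total, at most $N^{1-\delta/2+o(1)}$ pairs are revealed. By Eq.~(\ref{eq:step}), each trial succeeds with conditional probability at least $N^{-1+\delta}/2$. Hence there are at least $N^{\delta/3}$ successes w.h.p. The successful trees are disjoint and have no edges between them. Cauchy interlacing finishes the proof.
\end{proof}

\section{Derivation of the bulk edge}
\label{app:edge}

It remains to exclude large eigenvalues that are invisible in balls. We follow the strategy of Refs.~\cite{BBK,ADK}, in which a nonbacktracking spectral radius yields a bound on a quadratic form. Here the entries are dependent, and we need weights adapted to $S$. Centering a matching on half-edges, and gaining a small factor from pairs used only once, are ideas from Ref.~\cite{Bordenave}.

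\subsection{Weighted nonbacktracking matrix}

In this subsection, $\epsilon$ may have any limit in $(0,1]$. Let $g_k$ be any fixed positive weights for which the $3\times3$ matrix
\begin{equation}
(g_kc_k\pi_{kl}g_l/\Delta)_{kl}
\label{eq:weights}
\end{equation}
has spectral radius at most a constant $\varrho_1<1$ for large $N$. This always holds for $g\equiv1/2$. When $\epsilon\to1$, it also holds for $g=g(\lambda)$ with $\lambda>E_0$, because the spectral radius then tends to $\varrho(\lambda)$.

Let $J$ be the permutation matrix of the matching, and let $T$ be the incidence matrix between nodes and half-edges, so that $A=TJT^\top$. For half-edges $a,a'$ in blocks $k,l$, put $Q_{aa'}=e_{kl}/(c_kN_kc_lN_l)$. The matrix $Q$ is symmetric and stochastic. Define
\[
W_{aa'}=\sqrt{g_ag_{a'}/\Delta}\,(J-Q)_{aa'},\qquad B=W(T^\top T-I).
\]
A \emph{link} is an unordered pair $\omega=\{a,a'\}$ of half-edges, possibly with $a=a'$. Links with $Q_\omega=0$ have $W_\omega=0$ and are discarded.

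\begin{lemma}\label{lem:moment}
Let $\mathcal F$ and $\mathcal S$ be sets of $O(\log N)$ links. Suppose that each link of $\mathcal S$ has two distinct half-edges, which occur in no other link of $\mathcal S$ and in no link of $\mathcal F$. For large $N$,
\[
\Big|\Ex\prod_{\omega\in\mathcal F}J_\omega\prod_{\omega\in\mathcal S}(J_\omega-Q_\omega)\Big|\le2N^{-|\mathcal S|/4}\prod_{\omega\in\mathcal F\cup\mathcal S}Q_\omega .
\]
\end{lemma}

\begin{proof}
The expectation vanishes unless $\mathcal F$ is a partial matching. The model can be sampled by listing the edges with their block labels, and assigning the edge ends in each block to its half-edges by a uniform bijection. Hence a partial matching with $\nu_{kl}=\nu_{lk}$ links between blocks $k$ and $l$ is present with probability $\psi(\nu)\prod Q_\omega$, where
\[
\psi(\nu)=\frac{\prod_{k<l}\gamma_{e_{kl}}(\nu_{kl})\prod_k\gamma_{e_{kk}/2}(\nu_{kk})}{\prod_k\gamma_{c_kN_k}(2\nu_{kk}+\sum_{l\ne k}\nu_{kl})},\qquad
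\gamma_x(z)=\frac{\Gamma(x+1)}{x^z\,\Gamma(x+1-z)}.
\]
A variable with $e_{kl}=0$ is omitted. All subscripts $x$ exceed $N$. The derivative of $\log\gamma_x(z)$ is $(\Gamma'/\Gamma)(x+1-z)-\log x=O((1+|z|)/x)$ for complex $|z|\le x/2$. Thus $\psi$ is analytic and bounded by $2$ on the polydisc of radius $N^{1/3}$.

Expanding the product over $\mathcal S$ shows that the expectation is $\prod Q_\omega$ times a mixed forward difference of $\psi$ of order $j=|\mathcal S|$. This difference is an average of a derivative of order $j$ at points of size $O(\log N)$. Cauchy's estimate bounds it by $2\,j!\,(2N^{-1/3})^j\le2N^{-j/4}$.
\end{proof}

\begin{lemma}\label{lem:nb}
W.h.p., the spectral radius of $B$ is less than one.
\end{lemma}

\begin{proof}
Take $\ell=O(\log N)$ with $\varrho_1^\ell\le N^{-3}$. Since $\|B^\ell\|\le\Delta\|B^{\ell-1}W\|_{\rm F}$, Markov's inequality reduces the claim to
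\begin{equation}
\Ex\|B^{\ell-1}W\|_{\rm F}^2\le N^{1+o(1)}\varrho_1^\ell.
\label{eq:frob}
\end{equation}
An entry of $B^{\ell-1}W$ is a sum of products $\prod_{i=1}^\ell W_{a_ia_i'}$ over walks in which $a_i'$ and $a_{i+1}$ are distinct half-edges of one node. The squared norm is a sum over pairs of walks with the same first and last half-edges.

\emph{Shapes.} The distinct links of such a pair form a connected multigraph with $n$ nodes, $e\le2\ell$ links, and cycle rank $\chi=e-n+1$. The \emph{shape} is this multigraph with its two walks, up to isomorphism. Let $m_\omega$ be the total number of traversals of $\omega$, and put $t=\sum_\omega(m_\omega-2)_+$. Then $t\le2\ell\le2e+t$.

Call a node \emph{special} if it is an endpoint of the walks or has degree at least three. Call a link special if it meets a special node. Any other node has exactly two link ends. They use different half-edges, and a walk entering by one leaves by the other. Consequently, a nonspecial link has two distinct half-edges and shares neither with another link.

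Only endpoints can have degree one, and $\sum(\deg-2)=2\chi-2$. There are therefore at most $2\chi+2$ special nodes. Each has degree at most $2\chi+2$, and their total degree is at most $6\chi+4$. The multigraph consists of at most $3\chi+2$ chains between special nodes. Specifying their ends and lengths leaves at most $(C\ell)^{C(\chi+1)}$ possibilities.

The walks make choices only when leaving a special node. Each such step traverses a special link, so there are at most $t+12\chi+8$ of them. The number of shapes with given $\chi$ and $t$ is thus at most
\begin{equation}
(C\ell)^{C(\chi+1)}(2\chi+2)^t.
\label{eq:shapes}
\end{equation}

\emph{Expectation of one pair.} Let $\mathcal S$ be the set of nonspecial links with $m_\omega=1$. For all other links, expand
\[
(J_\omega-Q_\omega)^{m_\omega}=(-Q_\omega)^{m_\omega}+[(1-Q_\omega)^{m_\omega}-(-Q_\omega)^{m_\omega}]J_\omega.
\]
The bracket has modulus at most one, and $Q_\omega=O(1/N)$. At most $6\chi+4$ of these links have $m_\omega=1$. Lemma~\ref{lem:moment} gives
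\[
\Big|\Ex\prod_\omega(J_\omega-Q_\omega)^{m_\omega}\Big|\le C^{\chi+1}N^{-|\mathcal S|/4}\prod_\omega Q_\omega .
\]
Write $g_\omega=g_ag_{a'}$, and compare the weight $(g_\omega/\Delta)^{m_\omega/2}$ with $g_\omega/\Delta$. Each traversal beyond the second contributes at most $C/\sqrt\Delta$. Each link used once contributes at most $C\sqrt\Delta$, which is absorbed by $N^{-1/4}$ if the link is in $\mathcal S$. Hence
\[
\Big|\Ex\prod_\omega W_\omega^{m_\omega}\Big|\le(C\Delta)^{C(\chi+1)}\Big(\frac C{\sqrt\Delta}\Big)^t\prod_\omega\frac{g_\omega Q_\omega}{\Delta}.
\]

\emph{Sum over one shape.} Choose a block $k_i$ for each node $i$ of the shape, then a node of that block, and then a half-edge for each link end. Put $p_k=N_k/N$ and $K_{kl}=Ne_{kl}g_kg_l/(N_kN_l\Delta)$. The sum of $\prod_\omega(g_\omega Q_\omega/\Delta)$ over these choices is at most
\[
N^{1-\chi}\sum_{(k_i)}\prod_ip_{k_i}\prod_{\text{links }ij}K_{k_ik_j}.
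\]
The matrix $(K_{kl}p_l)$ is the matrix (\ref{eq:weights}), and it is similar to the symmetric matrix $(\sqrt{p_k}K_{kl}\sqrt{p_l})$. Summing over the interior labels of a chain with $j$ links therefore gives at most $C\varrho_1^j$. The last display is at most $N^{1-\chi}C^{\chi+1}\varrho_1^e\le N^{1-\chi}C^{\chi+1+t}\varrho_1^\ell$.

Combining this with Eq.~(\ref{eq:shapes}), we obtain
\[
\Ex\|B^{\ell-1}W\|_{\rm F}^2\le N\varrho_1^\ell\sum_{\chi\ge0}N^{-\chi}(C\ell\Delta)^{C(\chi+1)}\sum_{t=0}^{2\ell}\Big(\frac{C(\chi+1)}{\sqrt\Delta}\Big)^t .
\]
Use $x^t\le e^{2\ell x}$ in the inner sum. Since $\ell/\sqrt\Delta=o(\log N)$ and $\ell\Delta=N^{o(1)}$, the term of index $\chi$ is at most $N^{-\chi+o(1)(\chi+1)}$, uniformly in $\chi$. This proves Eq.~(\ref{eq:frob}).
\end{proof}

\begin{lemma}\label{lem:form}
Put $D_i=\Delta^{-1}\sum_jA_{ij}g_j$, which is at most $\max_kg_k$. W.h.p., every $x$ with $Px=0$ satisfies
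\begin{equation}
|x^\top Hx|\le\sum_i\big(1/g_i+D_i+C\Delta^{-1/2}\big)x_i^2 .
\label{eq:form}
\end{equation}
In particular, $\|H^\perp\|\le C$ w.h.p.
\end{lemma}

\begin{proof}
We have $\|W\|\le C\Delta^{-1/2}$. For $z\in[-1,1]$, Sylvester's determinant identity gives the Ihara--Bass formula
\[
\det(I-zB)=\det(I+zW)\det\big(I-TzW(I+zW)^{-1}T^\top\big).
\]
By Lemma~\ref{lem:nb}, the last symmetric matrix is never singular. It equals $I$ at $z=0$, so it is positive definite at $z=\pm1$. Therefore,
\[
\pm TWT^\top\preceq I+(1+C\Delta^{-1/2})TW^2T^\top.
\]
Evaluate this at the vector $(x_i/\sqrt{g_i})_i$. Since $Px=0$ implies $QT^\top x=0$, the left side gives $\pm x^\top Hx$, and $TW^2T^\top$ gives $\sum_iD_ix_i^2$.
\end{proof}

\subsection{Atypical nodes}

Fix $\lambda>E$, $g=g(\lambda)$, $\eta>0$, and an integer $R\ge2$. Call $i$ \emph{atypical} if $D_i>(Sg)_i+\eta$. At every other node, the coefficient in Eq.~(\ref{eq:form}) is at most $\lambda+\eta+o(1)$. Let $U$ be the subgraph induced by the nodes within distance $R$ of an atypical node.

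\begin{lemma}\label{lem:U}
W.h.p., $U$ has at most $N\Delta^{-10}$ nodes, and each of its components is a tree plus at most one edge.
\end{lemma}

\begin{proof}
Color each half-edge by the block of its partner. The colorings of the three blocks are independent and uniform with prescribed counts. Hoeffding's exponential moment bound, which also holds for sampling without replacement \cite{Hoeffding}, shows that any $j$ given nodes are all atypical with probability at most $e^{-\delta\Delta j}$, for some $\delta>0$. The same bound with $j=1$ holds at the root of $\mathcal T$. By (L3), $U$ has at most $CN\Delta^{R}(e^{-\delta\Delta}+N^{-1/3})$ nodes w.h.p., which proves the first claim.

Given the colors, any $e=O(\log N)$ specified links are all present with probability at most $(C/(\Delta N))^e$. Consider connected subgraphs with $n\le(6R+1)j$ nodes, at least $j$ of them atypical, and cycle rank $\chi\in\{0,2\}$, where $j\le\lceil\log N\rceil$. There are at most $4^n$ unlabeled spanning trees, $n^{2\chi}$ choices of extra edges, and $2^n$ choices of marked nodes. The expected number of such subgraphs is thus at most
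\[
\sum_{n\le(6R+1)j}8^nn^{2\chi}N^n\Big(\frac{C\Delta^2}{\Delta N}\Big)^{n-1+\chi}e^{-\delta\Delta j}\le N^{1-\chi}e^{-\delta\Delta j/2}.
\]
W.h.p., there is none with $\chi=0$ and $j=\lceil\log N\rceil$, and none with $\chi=2$ and $1\le j\le\lceil\log N\rceil$.

The atypical nodes of a component of $U$ are connected to one another through paths in that component of length at most $2R+1$. If there are at least $j$ of them, some $j$ lie in a subtree with at most $(2R+1)j$ nodes. Hence each component has $j<\lceil\log N\rceil$ atypical nodes. Take such a subtree containing all of them, and extend it breadth-first to a spanning tree of the component. If two further edges existed, adding them and the paths from their ends to the subtree would add at most $4R$ nodes. This would give an excluded subgraph with $\chi=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Lemma~\ref{lem:balls}(b) and interlacing give the lower bound and the eigenvalue count. Indeed, $H^\perp$ is a compression of codimension three, and $M-A$ has rank one.

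For the upper bound, delete at most one edge from each component of $U$ to obtain a rooted forest. This changes the norm by at most $2/\sqrt\Delta$. For each residue modulo $R$, cut the edges whose lower endpoint has depth equal to that residue. Every resulting piece lies in a ball of radius $R$, and every edge survives $R-1$ of the $R$ cuts. Averaging over the cuts and using Lemma~\ref{lem:balls}(a) gives
\[
\|H[U]\|\le\lambda'+o(1),\qquad\lambda'=\lambda R/(R-1).
\]

Let $x$ be a unit vector with $Px=0$. For $0\le j<R$, let $x^{(j)}$ be its restriction to the nodes within distance $j$ of an atypical node, and put $\bar x^{(j)}=x-x^{(j)}$. The edges between the two parts lie in $U$, and these edge sets are disjoint for different $j$. Hence
\[
\sum_j|2x^{(j)\top}H\bar x^{(j)}|\le|x|^\top H[U]\,|x|\le\lambda'+o(1),
\]
where $|x|$ is taken entrywise. Choose $j$ whose term is at most $\lambda'/R+o(1)$.

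The inner part satisfies $|x^{(j)\top}Hx^{(j)}|\le\lambda'\|x^{(j)}\|^2+o(1)$. For the outer part, $\|P\bar x^{(j)}\|=\|Px^{(j)}\|\le C\Delta^{-5}$ by Lemma~\ref{lem:U}, while $\|H\|\le\sqrt\Delta$. Apply Eq.~(\ref{eq:form}), whose coefficients are bounded, to $P^\perp\bar x^{(j)}$. Since $\bar x^{(j)}$ vanishes at atypical nodes,
\[
|\bar x^{(j)\top}H\bar x^{(j)}|\le(\lambda+\eta)\|\bar x^{(j)}\|^2+o(1).
\]
Thus $\|H^\perp\|\le\max(\lambda',\lambda+\eta)+\lambda'/R+o(1)$ w.h.p. Taking $R$ large, $\eta$ small, and $\lambda$ close to $E$ completes the proof.
\end{proof}

\section{Derivation of the isolated eigenvalue and the accuracy}
\label{app:signal}

\subsection{Local solution of the resolvent equation}

We use a version of the Kesten--Stigum martingale \cite{KS} with a source term. Such martingales also supply the eigenfunctions in Ref.~\cite{Bowen}. Fix $\lambda>E_0$, and put $g=g(\lambda)$, $\varrho=\varrho(\lambda)$, and $\kappa=1/g_1-\theta$. Starting from $z^0_{i\to j}=s_i$, define
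\[
z^{t+1}_{i\to j}=g_i\Big(\kappa s_i+\frac1{\sqrt\Delta}\sum_{n\sim i,\,n\ne j}z^t_{n\to i}\Big),\qquad
x^{t+1}_i=g_i\Big(\kappa s_i+\frac1{\sqrt\Delta}\sum_{n\sim i}z^t_{n\to i}\Big).
\]
In a multigraph, the sums run over incoming directed edges, and the first omits the reverse of $i\to j$. Let $q^t=\sum_{n=0}^t(\operatorname{diag}(g^2)S)^n(1,0)^\top$.

\begin{lemma}\label{lem:x}
For fixed $t\ge3$, w.h.p.,
\begin{equation}
\|(\lambda-H)x^t-\kappa s\|^2\le C\varrho^tN,\qquad\|Px^t-\mu_ts\|\le N^{1/6},
\label{eq:resid}
\end{equation}
where $C$ does not depend on $t$, and $\mu_t$ is deterministic with $\mu_t\to1$ as $N\to\infty$. The empirical distribution of $x^t$ on $V_k$ converges, together with its second moment, to the normal law with mean $s_k$ and variance $q_k^t-s_k^2$.
\end{lemma}

\begin{proof}
The quantities involved are functions of balls and are bounded by powers of $\Delta$. By (L3), it suffices to compute on $\mathcal T$, using messages directed toward the root.

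The symmetry between blocks 1 and 3 makes the conditional mean of $z^t_{i\to j}$ equal to $\mu_t's_i$, where $\mu'_0=1$ and $\mu'_{t+1}=g_1[\kappa+(1-1/c_1)\theta_N\mu'_t]$. Thus $\mu'_t\to1$. Likewise, $x_i^t$ has mean $\mu_ts_i$ with $\mu_t\to1$.

Given the block of $i$, the incoming messages are independent and identically distributed, with mean $O(\Delta^{-1/2})$. By induction on $t$, fourth moments stay bounded as $N\to\infty$, and the second moments of $z^t$ and $x^t$ at class $k$ tend to $q^t_k$. Lyapunov's theorem gives the normal limit.

The differences $z^{t+1}-z^t$ obey the recursion without the source term and have means $o(1)$. Their limiting second moments are therefore multiplied by $\operatorname{diag}(g^2)S$ at each step. It follows that $\limsup_N\Ex(x_i^{t+1}-x_i^t)^2\le C\varrho^t$.

For neighbors $i$ and $n$, the definitions give
\[
x^t_n=z^t_{n\to i}+g_n\Delta^{-1/2}\big(x_i^{t-1}-g_i\Delta^{-1/2}z^{t-2}_{n\to i}\big).
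\]
Summing over $n$ and using $\lambda=1/g_i+(Sg)_i$, we obtain
\begin{align*}
[(\lambda-H)x^t-\kappa s]_i={}&\frac{x_i^t-x_i^{t+1}}{g_i}+(Sg)_i(x_i^t-x_i^{t-1})\\
&+[(Sg)_i-D_i]x_i^{t-1}+\frac{g_i}{\Delta^{3/2}}\sum_{n\sim i}g_nz^{t-2}_{n\to i}.
\end{align*}
The first two terms have limiting mean square at most $C\varrho^t$. The third tends to zero in mean square, because its bracket is bounded and tends to zero in probability, while $x_i^{t-1}$ has bounded fourth moment. The last has mean square $O(1/\Delta)$.
\end{proof}

Let $H'$ be the compression of $H$ to $\operatorname{span}(u)\oplus\operatorname{ran}P^\perp$. We have $PHs=\theta_Ns$, so $\|Hs\|\le C\sqrt N$ by Eq.~(\ref{eq:offdiag}). For $\lambda>E$, Theorem~\ref{thm:edge} allows us to define
\[
\phi(\lambda)=s+(\lambda-H^\perp)^{-1}P^\perp Hs,\qquad
\Psi(\lambda)=s^\top(\lambda-H)\phi(\lambda)/\|s\|^2 .
\]
Here $\Psi(\lambda)$ is the Schur complement of $\lambda-H^\perp$ in $\lambda-H'$, and $(\lambda-H')\phi(\lambda)=\Psi(\lambda)s$.

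Apply $P^\perp$ to the residual in Eq.~(\ref{eq:resid}) and invert $\lambda-H^\perp$. This gives, w.h.p.,
\begin{equation}
\|\phi(\lambda)-x^t\|\le C\varrho^{t/2}\sqrt N.
\label{eq:close}
\end{equation}
Taking the inner product of the residual with $s$, and then taking $t$ large, yields
\begin{equation}
\Psi(\lambda)\to1/g_1(\lambda)-\theta\qquad(\lambda>E).
\label{eq:schur}
\end{equation}

\subsection{Eigenvectors of the modularity matrix}

Since $d$ is constant on blocks, $M-PMP=A-PAP$. By Eq.~(\ref{eq:offdiag}) and Lemma~\ref{lem:form}, this matrix has norm $O(\sqrt\Delta)$ w.h.p. By $M\mathbf 1=0$ and symmetry, $\mathbf 1$, $u$, and $w$ are eigenvectors of $PMP$. The eigenvalues are $0$ and
\begin{align}
u^\top Mu&=\frac{c_1(1-\epsilon)}{1+\alpha+\epsilon},\\
w^\top Mw&=\frac{e_{22}-(c_2N_2)^2/(2m)}{N_2(1-N_2/N)}
=\frac{c_1}{1+\alpha+\epsilon}\,\frac{\alpha(2+\alpha)[\sigma(1+\epsilon)-2]}{2+2\epsilon+4\alpha+\sigma\alpha^2}.
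\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Inequality (\ref{eq:cross}) compares these two eigenvalues. In either strict case, the top eigenvalue of $PMP$ is separated from the rest by a gap of order $\Delta$. The perturbation is $O(\sqrt\Delta)$, so $v_1$ is within $o(1)$ of $\pm u$ or $\pm w$, respectively. The vector $w$ is constant on $V_1\cup V_3$, and both vectors have entries of order $N^{-1/2}$ there. The accuracies follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\mathbf 1^\perp$, the matrix $M/\sqrt\Delta$ has the block form
\[
\begin{pmatrix}\tau&\beta^\top\\ \beta&H'\end{pmatrix},\qquad\tau=w^\top Mw/\sqrt\Delta,\qquad\|\beta\|+\|H'\|\le C.
\]
Since $\epsilon\to1$, $|\tau|$ is of order $\sqrt\Delta$, and $\tau$ has the sign of $\sigma-1$. One eigenvalue is $\tau+O(1)$, with eigenvector $w+o(1)$. For bounded $\lambda$, the Schur complement is $H'-\lambda-\beta\beta^\top/(\tau-\lambda)=H'-\lambda+o(1)$. By inertia, the other eigenvalues are, in order, within $o(1)$ of those of $H'$. Their unit eigenvectors have $w$-component $O(1/|\tau|)$, and so satisfy the eigenvalue equation of $H'$ up to $o(1)$.

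Interlacing bounds the second eigenvalue of $H'$ by $\|H^\perp\|$. With both parts of Theorem~\ref{thm:edge}, this proves (i).

Suppose that $\theta<\theta_c$. By Eq.~(\ref{eq:schur}), $\lambda-H'$ is positive definite w.h.p.\ for every fixed $\lambda>E$. Hence $\lambda_{j_0}\to E$. For fixed $j\ge j_0$, let $v$ be $v_j$ with its $w$-component removed. The Cauchy--Schwarz inequality gives
\[
(u^\top v)^2\le u^\top(\lambda-H')^{-1}u\cdot v^\top(\lambda-H')v\to\frac{\lambda-E}{1/g_1(\lambda)-\theta}.
\]
The right side tends to zero as $\lambda\downarrow E$. The case $j<j_0$ follows from (i). This proves (ii).

Suppose that $\theta>\theta_c$. Then $\lambda_\theta>E$, and by Eq.~(\ref{eq:schur}), $\Psi$ has a zero $\hat\lambda\to\lambda_\theta$. This is the top eigenvalue of $H'$. It is separated from the others by a fixed gap, and its eigenvector is $\phi(\hat\lambda)$. The resolvent identity gives $\|\phi(\hat\lambda)-\phi(\lambda_\theta)\|=o(\sqrt N)$. Thus $v_{j_0}$ is within $o(1)$ of $\pm\phi(\lambda_\theta)/\|\phi(\lambda_\theta)\|$.

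By Eq.~(\ref{eq:close}) and Lemma~\ref{lem:x} with $t$ arbitrarily large, the entries of $\phi(\lambda_\theta)$ on $V_k$ have a limiting normal law with mean $s_k$ and variance $q_k-s_k^2$, and their second moment converges. Since $q_1>1$, Eq.~(\ref{eq:acc}) follows.

Finally, at $g_1=1/\theta$, the difference of the two equations (\ref{eq:qve}) reads
\[
(\sigma-1)S_{12}g_2^2-\theta g_2+1=0.
\]
For $\sigma<1$, there is one positive root. For $\sigma>1$, the inequality $S_{22}g_2^2\le\varrho<1$ selects the smaller root. Substitution into $\lambda=1/g_1+(Sg)_1$ gives Eq.~(\ref{eq:outlier}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
For large $N$, $c_1\ne c_2$, and the average used in the pruning rule is $c_k\pi_{k2}$. By Hoeffding's inequality and (L3), the fraction of removed nodes is w.h.p.\ at most $2e^{-2\Delta^{1/3}}+N^{-1/3}$. This is smaller than any power of $1/\Delta$. For fixed $\lambda>E_0$, the retained nodes satisfy $D_i=(Sg)_i+o(1)$ uniformly.

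Let $x$ be a unit vector supported on the retained nodes and orthogonal to $u$. If $\sigma>1$, let it also be orthogonal to $w$. Put $x'=P^\perp x$ and $a=w^\top x$. The entries of $Px$ are $O(N^{-1/2})$, so $x'$ has mass $o(1)$ on the removed nodes. Equations (\ref{eq:offdiag}) and (\ref{eq:form}) give
\[
x^\top Mx/\sqrt\Delta\le\tau a^2+C|a|+x'^\top Hx'\le\lambda+o(1),
\]
because either $a=0$ or $\tau\to-\infty$. By the min--max principle, eigenvalue number $j_0+1$ of $\widetilde M/\sqrt\Delta$ is at most $E_0+o(1)$. If $\sigma>1$, testing with $w$ shows that the first eigenvalue diverges.

Now apply Lemma~\ref{lem:x} at $\lambda_\theta>E_0$, where $\kappa=0$. The second bound in Eq.~(\ref{eq:resid}) and $d^\top s=0$ give $\|(M-A)x^t\|=o(\sqrt N)$. The entries of $x^t$ are bounded by a power of $\Delta$, so its restriction to the removed nodes has norm $o(\sqrt{N/\Delta})$. Hence, w.h.p.,
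\[
\|(\widetilde M/\sqrt\Delta-\lambda_\theta)x^t\|\le C\varrho^{t/2}\sqrt N .
\]
Since $t$ is arbitrary, some eigenvalue tends to $\lambda_\theta$. It must have index $j_0$, and all others stay a fixed distance away. Its unit eigenvector is therefore within $C\varrho^{t/2}$ of $\pm x^t/\|x^t\|$, and Eq.~(\ref{eq:acc}) follows as before.
\end{proof}

\section{Relationship with the replica solution and with simple graphs}
\label{app:relation}

The following comparison is not used in the proofs. Appendix A of Ref.~\cite{NK} expresses the eigenvalue as $a_k+(c_k-1)\hat a_k$ for $k=1,2$. With $a_3=a_1$, its variables satisfy
\[
\frac1{a_k-\hat a_k}=\sum_l\pi_{kl}\frac{a_l}{a_ka_l-1}.
\]
Set $a_k=\sqrt\Delta/g_k$ and write the eigenvalue as $\lambda\sqrt\Delta$. To leading order, $\hat a_k=\sum_l\pi_{kl}/a_l$, which gives Eq.~(\ref{eq:qve}). The additional equation in the detectable phase,
\[
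\frac1{a_1-\hat a_1}=\frac{1-\epsilon}{1+\alpha+\epsilon}\,\frac{c_1-1}{a_1^2-1},
\]
becomes $\theta g_1=1$. The determinant condition for the bulk edge becomes $\det(I-S\operatorname{diag}(g^2))=0$, which on the branch $g(\lambda)$ selects $E_0$. The predicted limit is therefore $\theta=1/g_1(E_0)$.

Finally, conditioning our model to be simple gives the uniform distribution on simple graphs with the prescribed degrees and edge counts. Given the colors in Lemma~\ref{lem:U}, the graph is a union of at most six independent uniform pairings, ordinary or bipartite. By McKay's enumeration formulas \cite{McKay}, such a pairing with maximum degree at most $\Delta$ and $m'\gg\Delta^4$ edges is simple with probability $e^{-O(\Delta^2)}$. For $\Delta=o(\sqrt{\log N})$, this is $N^{-o(1)}$, whereas all our exceptional events have probability $O(N^{-\delta})$. All results therefore hold for simple graphs in this range, which contains every transition window with $r\ge3$.

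\end{document}
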